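# Rigidity Theorems for Information Lattices of Markov and Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon identified the information of a stochastic process with whatever survives reversible encoding. For a single memoryless or mixing Markov process, only the entropy rate survives. We study $n\ge2$ correlated finite-alphabet processes, each encoded separately by an exactly invertible stationary code. We first consider finite-state sources with positive transition matrices, in which no two terminals have common information and distinct sequences at a terminal induce distinct conditional laws on the others. We prove that every such encoding between these sources has a finite window. As a consequence, outside a null set of transition matrices, Markov sources on products of nontrivial alphabets are equivalent only by relabeling. We then classify, for any number of terminals, the memoryless sources in which all pairs of terminals have the same common information. For rational probabilities the criterion is decidable. Finally, two memoryless sources given by cosets of subgroups are equivalent exactly when their coset partitions are isomorphic.

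## I. Introduction

Li and Chong [1] formalized Shannon's information elements [2] as $\sigma$-algebras and modeled the resulting lattices by lattices of subgroups. Their sources are single finite random variables. Shannon's definition concerns stochastic processes, and there a $\sigma$-algebra no longer comes with a preferred alphabet. An encoder may look arbitrarily far into the past and the future, and may change the source beyond recognition. This paper asks how much of an information lattice is left.

### A. Informationally Equivalent Sources

A *source* with $n$ terminals is a jointly stationary tuple $\mathbf X=(X_1,\dots,X_n)$ of finite-alphabet processes $X_i=(X_{i,t})_{t\in\mathbb Z}$. A *code* is a measurable map between sequence spaces that commutes with the shift. It has a *finite window* if its output at time $0$ depends on finitely many input symbols.

**Definition 1.** Sources $\mathbf X$ and $\mathbf X'$ are *equivalent* if there are codes $\varphi_1,\dots,\varphi_n$ such that $(\varphi_i(X_i))_i$ has the law of $\mathbf X'$, and each $X_i$ is almost surely a function of $\varphi_i(X_i)$.

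We then identify $X_i'$ with $\varphi_i(X_i)$. Up to null sets, $X_i$ and $X'_i$ generate the same $\sigma$-algebra, so the two sources represent the same information lattice.

### B. From One Terminal to Several

For $n=1$, memoryless and mixing Markov sources are equivalent exactly when their entropy rates agree [3], [4]. For $n\ge2$, which we assume from now on, we prove four results in the opposite direction.

1. Between positive finite-state sources that are *separated* and *reduced* (Definition 3), every equivalence has a finite window (Theorem 1).
2. Outside a null set, the transition matrix of a Markov source on a product of nontrivial alphabets is a complete invariant, up to relabeling (Theorem 2).
3. The memoryless source of a family of subgroups determines the coset partitions of that family (Theorem 3).
4. Memoryless sources whose pairwise common information elements all coincide are classified by $n+1$ entropies and the average multiplicities of the irreducible factors of certain polynomials (Theorem 4).

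### C. Earlier Work

Common information was studied by Gács and Körner [5], and systems with several distinguished factors by Thouvenot [6]. The closest work is Marton's on isomorphisms of memoryless correlated sources [7], [8]. We claim no novelty for the memoryless two-terminal case of anything below. To our knowledge, the results for sources with memory and for three or more terminals are new. Matveev and Portegies [9] study a coarser equivalence that tolerates a sublinear loss of entropy.

Measurable isomorphisms are known to be continuous for certain algebraic $\mathbb Z^d$-actions [10]. A finite-dependence theorem for secure reductions between memoryless pairs appears in [11].

Our proofs borrow several ideas. The product case of Proposition 2 is the hypercontractivity of Ahlswede and Gács [12], and its Markov case is related to the entropy factorization of Caputo and Parisi [13]. The decoding step in Theorem 1 is a form of self-correction [14]. Proposition 3 is Lovász's counting argument [15]. Step 3 of Appendix B adapts the balance property of invertible block maps [16]. Weights of periodic orbits are standard invariants of finite-window isomorphism [17].

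### D. Organization

Section II introduces finite-state sources, and Section III proves their rigidity. Section IV treats memoryless sources. Section V discusses what remains open. The two longest proofs are in the appendices.

## II. Finite-State Sources

We write $X_{-i}=(X_j)_{j\ne i}$, and $X[a,b]$ for the restriction of a process to an interval. Total variation distance is denoted $\|\cdot\|$. Logarithms are natural.

### A. Conditional Laws

**Definition 2.** A *positive finite-state source* has the form $X_{i,t}=\xi_i(S_t)$. Here $S$ is a stationary Markov chain on a finite set $\mathcal S$, its transition matrix $M$ has positive entries, and each $\xi_i:\mathcal S\to\mathcal X_i$ is onto.

Every memoryless source is of this form, with $\mathcal S$ its support. So is a positive Markov chain observed through a memoryless channel. Let $m$ be the least entry of $M$, and put $\theta=1-m$.

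**Proposition 1.** *The conditional law of $S$ given $X_i=x$ has a version $\mu_x$, defined for every $x\in\mathcal X_i^{\mathbb Z}$, with the following property. If $x$ and $\tilde x$ agree on $[a-L,b+L]$, then the laws of $S[a,b]$ under $\mu_x$ and $\mu_{\tilde x}$ are within $2\theta^L$.*

*Proof.* Condition on $X_i[a-L,b+L]$ and on the two states just outside this interval. Inside it, $S$ is an inhomogeneous Markov chain. Its transition from $s$ to $s'$ is proportional to $M(s,s')f_t(s')$, where $f_t\ge0$ does not depend on the left boundary state. Every row dominates $mf_t/\sum f_t$, so each step contracts total variation by the factor $\theta$. The same holds in reverse time.

Hence changing the two boundary states moves the law of $S[a,b]$ by at most $2\theta^L$. Conditioning on $X_i$ over any longer interval gives a mixture of these laws. The conditional laws therefore converge for every $x$, and their limit satisfies the bound. It is a version of the conditional law by martingale convergence. ∎

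### B. Separated and Reduced Sources

**Definition 3.** A positive finite-state source is

- *separated* if, for all $i\ne j$, every function on $\mathcal S$ that factors through both $\xi_i$ and $\xi_j$ is constant;
- *reduced* if, for every $i$, distinct sequences $x\in\mathcal X_i^{\mathbb Z}$ give distinct laws of $X_{-i}$ under $\mu_x$.

The first condition says that the meets $\xi_i\wedge\xi_j$ are trivial. The second says that no terminal carries private noise. Separation prevents two terminals from agreeing on a rare event.

**Proposition 2.** *For a separated positive finite-state source, there are $C<\infty$ and $0<\delta<1$ such that, for all $i\ne j$, $A\in\sigma(X_i)$ and $B\in\sigma(X_j)$,*
$$\Pr(A\cap B)^{2-\delta}\le C\Pr(A)\Pr(B).\tag{1}$$
*The same holds with $C=1$ if the states are independent, with time-varying laws taken from a finite list, each separated on its support.*

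The proof is in Appendix A. For $0<c<1$, take $A=\{\Pr(B\mid X_i)>c\}$, so that $\Pr(A\cap B)\ge c\Pr(A)$. Then (1) gives a constant $C_c$ with
$$\Pr\{\Pr(B\mid X_i)>c\}\le C_c\Pr(B)^{1+\delta}\qquad(B\in\sigma(X_j),\ j\ne i).\tag{2}$$

## III. Rigidity of Sources with Memory

### A. Finite Window Theorem

**Theorem 1.** *Let $\mathbf X$ and $\mathbf X'$ be positive finite-state sources, with $\mathbf X$ separated and $\mathbf X'$ reduced. In any equivalence from $\mathbf X$ to $\mathbf X'$, each $\varphi_i$ agrees almost surely with a finite-window code.*

*If both sources are separated and reduced, these codes are bijections $\mathcal X_i^{\mathbb Z}\to\mathcal X_i'^{\,\mathbb Z}$ with finite-window inverses.*

The idea is that a terminal can recover its own output by simulating the other terminals. By (2), this recovery is much more accurate than the simulation it uses.

*Proof.* Let $\mu'_y$ denote the conditional laws of Proposition 1 for $\mathbf X'$. There are $R$ and $0<\eta<1$ such that, for every $i$,
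$$y_0\ne\tilde y_0\ \Longrightarrow\ \text{the laws of }X'_{-i}[-R,R]\text{ under }\mu'_y,\ \mu'_{\tilde y}\text{ are more than }\eta\text{ apart}.\tag{3}$$
Indeed, the pairs with $y_0\ne\tilde y_0$ form a compact set. The distance in question is continuous in the pair and nondecreasing in $R$. Since $\mathbf X'$ is reduced, it is eventually positive for each pair.

Choose $L\ge1$ with $2\theta^L\le\eta/2$, where $\theta$ belongs to $\mathbf X$. Let $g_j^w$ be a function of $X_j[-w,w]$ that estimates $X'_{j,0}$ with the least probability of error. Let $\varepsilon(w)$ be the largest of these $n$ error probabilities. By measurability, $\varepsilon(w)\to0$. We claim that
$$\varepsilon(w+R+L)\le C'\varepsilon(w)^{1+\delta},\tag{4}$$
with $C'$ independent of $w$.

Fix $i$. Apply the shifts of $g_j^w$, for $j\ne i$, at all times in $[-R,R]$. This gives an estimate $G$ of $X'_{-i}[-R,R]$ that is a function of $S[-w-R,w+R]$. Let $B_j\in\sigma(X_j)$ be the event that one of the estimates of terminal $j$ is wrong. Then $\Pr(B_j)\le(2R+1)\varepsilon(w)$.

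Call $x\in\mathcal X_i^{\mathbb Z}$ *good* if

- the law of $X'_{-i}$ under $\mu_x$ equals its law under $\mu'_{\varphi_i(x)}$, and
- $\mu_x(B_j)\le\eta/(4n)$ for every $j\ne i$.

The first condition holds almost surely, because $\sigma(X_i)=\sigma(X_i')$. By (2), $X_i$ is good except with probability $C'\varepsilon(w)^{1+\delta}$.

Suppose that two good sequences $x,\tilde x$ agree on $[-w-R-L,\,w+R+L]$. By Proposition 1, their laws for $G$ are within $\eta/2$. Under either sequence, the law of $G$ is within $\eta/4$ of that of $X'_{-i}[-R,R]$. So (3) forces $\varphi_i(x)_0=\varphi_i(\tilde x)_0$. Thus one function of the enlarged window is correct on all good sequences, which proves (4).

Put $w_r=w_0+r(R+L)$ with $w_0$ large. By (4), $\varepsilon(w_r)$ decays doubly exponentially in $r$. The estimates $g_i^{w_r}$ and $g_i^{w_{r+1}}$ disagree with probability at most $2\varepsilon(w_r)$. On the other hand, every word of length $2w_{r+1}+1$ has probability at least $m^{2w_{r+1}+1}$, which decays only exponentially. For large $r$ the two estimates therefore agree on every word. The estimates stabilize, and their final value equals $X'_{i,0}$ almost surely.

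For the last assertion, apply this result to the inverse codes as well. The compositions are continuous and equal the identity almost surely. The law of each terminal has full support, so they equal the identity everywhere. ∎

Neither hypothesis can be dropped. A memoryless source with $X_1=X_2$ is reduced but not separated. One with independent terminals is separated but not reduced. In both cases Ornstein's theorem gives equivalences that change the alphabet sizes, whereas a shift-commuting bijection preserves the number of constant sequences.

### B. Memory Cannot Be Removed Separately

Every mixing Markov chain can be encoded invertibly into a memoryless process [4]. This fails when the encoding is distributed.

**Corollary 1.** *If a separated and reduced positive finite-state source is equivalent to a memoryless source, then there is a finite $d$ such that its restrictions to $(-\infty,0]$ and $[d,\infty)$ are independent.*

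*Proof.* The memoryless source is separated. Otherwise some $\sigma(X_i)\cap\sigma(X_j)$ would contain events of arbitrarily small positive probability, contradicting (1) with $A=B$. By Theorem 1, the given source is a finite-window function of the memoryless one. ∎

### C. Generic Markov Sources

By a *Markov source* we mean a positive finite-state source with $\mathcal S=\prod_i\mathcal X_i$, where all $|\mathcal X_i|\ge2$ and the $\xi_i$ are the projections. Such a source is separated. Call it *generic* if it is reduced and the entries of $M$ are multiplicatively independent.

**Theorem 2.** *For given alphabets, Lebesgue-almost every transition matrix defines a generic Markov source. Two generic Markov sources are equivalent if and only if their transition matrices agree after relabeling the alphabet of each terminal.*

*Proof.* The entries of $M$ are pairwise nonproportional, nonconstant affine functions on the polytope of stochastic matrices. Hence each nontrivial multiplicative relation holds only on a null set.

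Under $\mu_x$, the conditional law of $X_{-i,t}$ given the rest of $X_{-i}$ is proportional to $M(s_{t-1},s_t)M(s_t,s_{t+1})$. This kernel depends on $x$ through $(x_{t-1},x_t,x_{t+1})$. For two triples with different middle symbols, equality of their kernels is an algebraic condition on $M$. It fails when all rows of $M$ equal one generic vector. So almost every $M$ is reduced.

Now let two generic sources be equivalent. Theorem 1 gives a measure-preserving finite-window bijection $\Phi$ of state sequences, acting terminal by terminal. It maps constant sequences onto constant sequences. After relabeling each alphabet, we may assume that $\mathcal S'=\mathcal S$ and that $\Phi$ fixes them.

A closed walk of length $\ell$ in $\mathcal S$ defines a periodic sequence. It also defines a vector $c$ of transition counts and a weight $M^c=\prod M(s,s')^{c(s,s')}$. The weight is the limit of the $N$th root of the probability of $N$ consecutive periods. Since $\Phi$ and its inverse have finite windows and preserve measure, $\Phi$ preserves weights.

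By multiplicative independence, weights determine count vectors on both sides. So $\Phi$ permutes the count vectors, and this permutation extends to an automorphism $\Lambda$ of the group they generate, with $M'^{\Lambda c}=M^c$.

The simple cycles are exactly the count vectors that are not sums of two count vectors. Hence $\Lambda$ permutes them, and it fixes each loop. The sum of a simple cycle and the loop at $s$ is a count vector exactly when the cycle visits $s$. Thus $\Lambda$ preserves the vertex set of each simple cycle. It fixes the 2-cycles, and it fixes or reverses each triangle.

Consider the period $a^Nb^Nc^N$, for distinct states $a,b,c$ and large $N$. The count vector of its image shows that the image has exactly three runs per period. The finite window leaves the middles of the original runs unchanged. So the triangle is not reversed.

It follows that $\rho(a,b)=M'(a,b)/M(a,b)$ has product $1$ around every closed walk of length at most three. Fix a state $o$ and put $f(a)=\rho(o,a)$. Then $\rho(a,b)=f(b)/f(a)$. Since $M'$ is stochastic, $Mf=f$, so $f$ is constant and $M'=M$. The converse is immediate. ∎

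## IV. Isomorphism Theorems for Memoryless Sources

### A. Letters and Their Partition Functions

A *letter* $P$ is a finite probability space $(V,p)$, with $p>0$, together with maps $\xi_1,\dots,\xi_n$ that jointly distinguish its points. Independent copies of $P$ form its memoryless source. An *isomorphism* of letters is a bijection that preserves the probabilities and each of the $n$ partitions. The product $P\otimes Q$ gives each terminal its parts of independent copies of $P$ and $Q$.

For example, a finite group has the letter $(x,y,xy)$, with $x$ and $y$ uniform and independent. Its source is separated and reduced. Equivalences of such sources can mix different times. For the group $\mathbb Z_2^2$, all three terminals may apply $(a_t,b_t)\mapsto(a_t+b_{t+1},b_t)$. We therefore need invariants that do not rely on matching individual times.

**Definition 4.** A *pattern* $F$ on $r$ nodes is a set of triples $(i,s,s')$, where $i$ is a terminal and $s,s'$ are nodes. Let $\operatorname{Hom}(F,P)$ consist of the tuples $h=(v_1,\dots,v_r)\in V^r$ with $\xi_i(v_s)=\xi_i(v_{s'})$ for every triple in $F$. The *partition function* is
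$$Z_F(P)=\sum_{h\in\operatorname{Hom}(F,P)}\omega(h),\qquad\omega(h)=\prod_{s=1}^rp(v_s)^{\beta_s},$$
regarded as a function of $\beta\in\mathbb R^r$.

Constant tuples always lie in $\operatorname{Hom}(F,P)$, and $Z_F(P\otimes Q)=Z_F(P)Z_F(Q)$.

Fix a finitely generated subgroup $\Gamma$ of the positive reals containing all probabilities under discussion. The *monomials* $\prod_s\gamma_s^{\beta_s}$, for $\gamma\in\Gamma^r$, are linearly independent functions. Since $\Gamma$ is free abelian, their integer span $\mathcal R_r$ is a ring of Laurent polynomials over $\mathbb Z$. It has unique factorization, and its units are the monomials and their negatives. We write $\operatorname{ord}_\pi$ for the multiplicity of an irreducible element $\pi$. The ordinary primes are among the irreducible elements.

**Proposition 3.** *If $Z_F(P)$ and $Z_F(Q)$ differ by a unit for every pattern $F$, then $P\cong Q$.*

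*Proof.* By positivity the unit is a monomial $\prod_s\gamma_s^{\beta_s}$. Every point occurs at node $s$ in some tuple. Comparing the largest bases of $\beta_s$ gives $\gamma_s=\max p/\max q$, independently of $s$ and $F$. Taking one node and $\beta=1$ shows that this ratio is $1$. Hence $Z_F(P)=Z_F(Q)$.

By inclusion–exclusion, $P$ and $Q$ have equally many tuples with prescribed probabilities and a prescribed *exact* set of coincidences $\xi_i(v_s)=\xi_i(v_{s'})$. List each point of $P$ once. The matching tuple in $Q$ has distinct entries whose probabilities sum to $1$, so it defines an isomorphism. ∎

### B. Coset Letters

Subgroups $G_1,\dots,G_n$ of a finite group $G$ define a *coset letter* $(gG_1,\dots,gG_n)$, with $g$ uniform. These are the coset-partition information elements of [1]. No condition on their meets is needed here.

**Theorem 3.** *Two coset letters have equivalent memoryless sources if and only if they are isomorphic.*

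*Proof.* Suppose that the sources of $P$ and $Q$ are equivalent. Let $(h_t)$ be independent and uniform on $\operatorname{Hom}(F,P)$. The group $G$ acts on this set and is transitive on $V$. So the process at each node is a copy of the source of $P$.

Apply the equivalence at every node. Equal sequences at a terminal have equal images, so we obtain a stationary process with values in $\operatorname{Hom}(F,Q)$. It determines $(h_t)$ almost surely. Comparing entropy rates gives $|\operatorname{Hom}(F,P)|\le|\operatorname{Hom}(F,Q)|$, and symmetry gives equality.

In particular, both letters are uniform on sets of the same size. Thus $Z_F(P)=Z_F(Q)$ for all $F$, and Proposition 3 applies. ∎

### C. Sunflower Letters

**Definition 5.** A letter is a *sunflower* if the meets $\xi_i\wedge\xi_j$, for $i\ne j$, are all the same information element $K$.

This includes every two-terminal letter, every letter whose two-terminal marginals have full support, and every letter with pairwise independent terminals.

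Merge two values of $\xi_i$ when they give the same conditional law of $\xi_{-i}$, and call the result $\bar\xi_i$. The *private entropy* of terminal $i$ is $H(\xi_i\mid\bar\xi_i)$. The ratio of the joint probability to the product of the marginals is unchanged when a value is replaced by one merged with it. Therefore
$$p(x_1,\dots,x_n)=p(\bar x_1,\dots,\bar x_n)\prod_ip(x_i\mid\bar x_i).\tag{5}$$

By (5), the letter $\bar P=(\bar\xi_i)_i$ is reduced. If $P$ is a sunflower, then each $\bar\xi_i$ determines $K$, so $\bar P$ is a sunflower with the same $K$. Its *components* $P_k$ are its conditional letters given $K=k$. They are separated and reduced. Put $u_k=\Pr(K=k)$. For a second sunflower $Q$, write $K'$, $Q_l$ and $u'_l$.

**Theorem 4.** *The memoryless sources of two sunflower letters $P,Q$ are equivalent if and only if $H(K)=H(K')$, the private entropies agree at every terminal, and one of the following equivalent conditions holds.*

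*(i) For every pattern $F$ on $r$ nodes and every irreducible $\pi\in\mathcal R_r$,*
$$\sum_ku_k\operatorname{ord}_\pi Z_F(P_k)=\sum_lu'_l\operatorname{ord}_\pi Z_F(Q_l).\tag{6}$$

*(ii) The vector $(u,u')$ is a nonnegative combination of finitely many nonnegative integer vectors $(a,b)$, each satisfying*
$$\bigotimes_kP_k^{\otimes a_k}\cong\bigotimes_lQ_l^{\otimes b_l}.\tag{7}$$

*If $K$ and $K'$ are trivial, these conditions say that $\bar P\cong\bar Q$.*

The proof is in Appendix B. In words, the common part and the private parts may be recoded freely at constant entropy. Everything else can be traded only through exact identities between finite letters.

For example, let a common fair bit select between the group letters of $\mathbb Z_2$ and $\mathbb Z_3$. This source is equivalent to one in which the bit selects between $\mathbb Z_6$ and the trivial group. On the other hand, no positive density of $\mathbb Z_2$ letters can be exchanged for $\mathbb Z_3$ letters, as (6) shows for one node and $\pi=2$.

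**Corollary 2.** *Equivalence is decidable for memoryless sources given by sunflower letters with rational probabilities.*

*Proof.* After clearing denominators and exponentiating, the entropy conditions become equalities of rational numbers. Take $\Gamma$ to be generated by finitely many primes. Search in parallel for identities establishing (ii), and for a pattern violating (i), which can be recognized by factoring integer polynomials. Exactly one search terminates. ∎

## V. Discussion

The entropy vector of an information lattice is a small part of what survives reversible encoding. For coset letters, the whole partition model of [1] survives. For generic Markov sources, every transition probability does.

These results do not classify all sources. Theorem 1 uses positivity of the transition matrix. For $n\ge3$, Theorems 3 and 4 leave open the letters that are neither coset letters nor sunflowers. In such a letter, a proper subset of the terminals can agree on rare events and use them to steer an encoding, so (2) fails. Finally, our codes are exactly invertible, and we make no claim about the coarser equivalence of [9].

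## Appendix A: Proof of Proposition 2

By approximation, assume that $A$ and $B$ depend on times $1,\dots,N$ and that $\Pr(A\cap B)>0$. Restrict all processes to these times. Let $\mu$ be the law of $S$, and put $\nu=\mu(\cdot\mid A\cap B)$. For functions $U,W$ of $S$, define
$$D(U\mid W)=\mathbb E_\nu\log\frac{\nu(U\mid W)}{\mu(U\mid W)}.$$
This quantity is nonnegative and obeys the chain rule. Moreover,
$$\mu(U\mid W,W')=\mu(U\mid W)\ \Longrightarrow\ D(U\mid W)\le D(U\mid W,W'),\tag{8}$$
since the difference is $I_\nu(U;W'\mid W)$.

Put $d_t=D(S_t\mid S_{<t})$ and $\Delta_i=D(S\mid X_i)$. Under $\nu$, the sequence $X_i$ lies in $A$ and $X_j$ lies in $B$. Hence
$$D(S)=\sum_td_t=\log\frac1{\Pr(A\cap B)},\qquad\Delta_i+\Delta_j\le\log\frac{\Pr(A)\Pr(B)}{\Pr(A\cap B)^2}.$$
It therefore suffices to prove
$$D(S)\le C_0+C_1(\Delta_i+\Delta_j),\tag{9}$$
with constants independent of $N$ and $\nu$. Taking $C_1\ge2$, we then obtain (1) with $\delta=1/C_1$ and $C=e^{\delta C_0}$.

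**One block.** Consider a positive reference law on a finite set, with generic point $Y$, and two partitions $U,W$ with trivial meet. There is a constant $c$ such that, for every other law,
$$D(Y)\le c\,[D(Y\mid U)+D(Y\mid W)].\tag{10}$$
To see this, let $g$ be the density of the other law. The seminorms $\|g-\mathbb Eg\|_2$ and $\|g-\mathbb E(g\mid U)\|_1+\|g-\mathbb E(g\mid W)\|_1$ both vanish exactly on constants. They are therefore comparable. The square of the first bounds $D(Y)$ from above. Pinsker's inequality bounds the square of the second by $4[D(Y\mid U)+D(Y\mid W)]$.

**Summing over blocks.** Fix $L\ge1$. For $2\le t\le N-L$, let $I=[t,t+L-1]$, $W_t=(S_{<t},S_{t+L})$ and $e_t=D(S_t\mid W_t)$.

The reference law of $S[I]$ given $W_t$ is one of finitely many positive laws on $\mathcal S^L$. The partitions $X_i[I]$ and $X_j[I]$ have trivial meet, since the coordinates can be changed one at a time. By (10),
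$$e_t\le D(S[I]\mid W_t)\le c_L\bigl[D(S[I]\mid W_t,X_i[I])+D(S[I]\mid W_t,X_j[I])\bigr].$$
By the Markov property, (8) and the chain rule,
$$D(S[I]\mid W_t,X_i[I])\le D(S[I]\mid W_t,X_i)\le\sum_{s=t}^{t+L}D(S_s\mid S_{<s},X_i).$$
The same holds for $j$. Summing over $t$ gives
$$\sum_te_t\le c_L(L+1)(\Delta_i+\Delta_j).\tag{11}$$

**Removing the right boundary.** Fix a value of $S_{<t}$. Let $\alpha,\alpha_0$ be the conditional laws of $S_t$ under $\nu,\mu$, and let $\tau,\tau_0$ be those of $S_{t+L}$. Use a superscript $z$ for further conditioning on $S_{t+L}=z$. Then
$$\alpha-\alpha_0=\sum_z\tau(z)(\alpha^z-\alpha_0^z)+\sum_z(\tau(z)-\tau_0(z))\alpha_0^z.$$
By the backward contraction in the proof of Proposition 1, the laws $\alpha_0^z$ are within $\theta^L$ of one another. So the second sum has norm at most $\theta^L\|\tau-\tau_0\|$.

The divergence of $\alpha$ from $\alpha_0$ is at most their $\chi^2$-divergence, which is at most $4\|\alpha-\alpha_0\|^2/m$. Applying Pinsker's inequality to both sums and averaging over $S_{<t}$, we get
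$$d_t\le\frac4m\bigl[e_t+\theta^{2L}D(S_{t+L}\mid S_{<t})\bigr]\le\frac4m\Bigl[e_t+\theta^{2L}\sum_{s=t}^{t+L}d_s\Bigr].$$

Choose $L$ with $4(L+1)\theta^{2L}/m\le1/2$. At most $L+1$ values of $t$ have been omitted, and each has $d_t\le\log(1/m)$. Therefore
$$D(S)\le2(L+1)\log\frac1m+\frac8m\sum_te_t,$$
and (11) gives (9).

For independent states, (10) and (8) give directly
$$d_t\le c\,[D(S_t\mid S_{<t},X_i)+D(S_t\mid S_{<t},X_j)].$$
So (9) holds with $C_0=0$. ∎

## Appendix B: Proof of Theorem 4

### A. Equivalence of (i) and (ii)

Multiplicativity of $Z_F$ shows that (ii) implies (i). Conversely, the equations (6) have integer coefficients. Their nonnegative solutions form a rational polyhedral cone, which is generated by finitely many integer vectors. For any integer vector in this cone, the two sides of (7) have partition functions that differ by units. They are isomorphic by Proposition 3. When $K$ and $K'$ are trivial, the vector $(u,u')=(1,1)$ is itself integral, so $\bar P\cong\bar Q$.

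### B. Necessity

Suppose that the sources $\mathbf X,\mathbf X'$ of $P,Q$ are equivalent. Write $\kappa,\kappa'$ for the sequences of values of $K,K'$.

**Step 1: the entropies.** The conditional law of $X_{-i}$ given $X_i$ is the product of the single-letter conditional laws. So $\sigma(\bar X_i)$ is generated by the conditional expectations, given $X_i$, of bounded functions of $X_{-i}$.

Also $\sigma(\kappa)=\sigma(X_1)\cap\sigma(X_2)$ up to null sets. Indeed, given $\kappa$, inequality (1) with $A=B$ and $C=1$ shows that an event in this intersection has probability $0$ or $1$.

Both descriptions involve only the $\sigma$-algebras of the terminals. Thus $\sigma(\bar X_i)=\sigma(\bar X_i')$ and $\sigma(\kappa)=\sigma(\kappa')$. Invariance of the entropy rate gives $H(K)=H(K')$ and the equality of the private entropies. The reduced sources are also equivalent, so we now assume that both letters are reduced.

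**Step 2: finite windows given $\kappa$.** Fix a typical $\kappa$, which determines $\kappa'$, and fix a time $t$. Conditionally, both sources are products of separated, reduced letters.

Repeat the proof of (4) for the outputs at time $t$, using the product case of Proposition 2. By independence, (3) holds with $R=0$. The conditional law of a window given $X_i$ depends only on $X_i$ in that window, so we can also take $L=0$. Hence $\varepsilon(w)\le C'\varepsilon(w)^{1+\delta}$, and $\varepsilon(w)=0$ for large $w$.

The same applies to the inverse codes. By full support, we obtain a measure-preserving homeomorphism
$$\Phi_\kappa:\prod_tP_{\kappa_t}\longrightarrow\prod_tQ_{\kappa'_t}$$
that acts terminal by terminal. Continuous versions are unique, so shifting $\kappa$ shifts $\Phi_\kappa$. The least window radii of $\Phi_\kappa$ and of its inverse are thus finite stationary functions of $\kappa$.

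Let $I=[1,N]$. Let $I'$ be the set of times whose forward window lies in $I$, and $I''$ the set of times whose inverse window lies in $I'$. By the ergodic theorem, $|I'|/N\to1$ and $|I''|/N\to1$ almost surely.

For *every* sequence $v$, typical or not, $v[I]$ determines $v'[I']$, where $v'=\Phi_\kappa v$. In turn, $v'[I']$ determines $v[I'']$. The probabilities of these words, given $\kappa$, therefore satisfy
$$p(v[I])\le q(v'[I'])\le p(v[I'']).$$
Single-letter probabilities are bounded below, so
$$\log q(v'[I])=\log p(v[I])+o(N)\quad\text{uniformly in }v.\tag{12}$$

**Step 3: transporting patterns.** Fix $F$ and $\beta$. Applied at each node, $\Phi_\kappa$ gives a bijection
$$\prod_t\operatorname{Hom}(F,P_{\kappa_t})\longrightarrow\prod_t\operatorname{Hom}(F,Q_{\kappa'_t}),$$
with the same windows. Give these spaces the product measures $\lambda,\lambda'$ whose factors are $\omega(h)/Z_F$. We claim that the bijection carries $\lambda$ to $\lambda'$ for almost every $\kappa$.

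Put $Z_I=\prod_{t\in I}Z_F(P_{\kappa_t})$ and define $Z'_I$ likewise. Extend $\omega$ multiplicatively to words. Let $h$ have law $\lambda$, and let $h'$ be its image. Then
$$\log Z_I=H(h[I])+\mathbb E\log\omega(h[I]).$$
Since $h'[I]$ determines $h[I'']$, we have $H(h'[I])\ge H(h[I])-o(N)$. By (12), $\log\omega(h'[I])=\log\omega(h[I])+o(N)$. Hence the divergence of the law of $h'[I]$ from $\lambda'$ satisfies
$$0\le\log Z'_I-\mathbb E\log\omega(h'[I])-H(h'[I])\le\log Z'_I-\log Z_I+o(N).$$

Both $N^{-1}\log Z_I$ and $N^{-1}\log Z'_I$ converge. This inequality and its counterpart for the inverse map show that the limits agree. So the divergence is $o(N)$.

Divergence from a product measure is superadditive over disjoint blocks. For a fixed block length, the block divergences form a bounded stationary ergodic sequence of functions of $\kappa$. Their average tends to zero, so they vanish almost surely. This proves the claim.

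**Step 4: divisibility.** Choose $\kappa$ for which the claim holds for all rational $\beta$, and fix a word $y$ of output tuples on $I'$. Its preimage is the union of the cylinders of a set $\mathcal W$ of words on $I$, and $\mathcal W$ does not depend on $\beta$. Thus
$$\frac{\omega(y)}{Z'_{I'}}=\frac{\sum_{x\in\mathcal W}\omega(x)}{Z_I}.$$
By continuity this holds for all $\beta$.

Since $\omega(y)$ is a unit, $Z'_{I'}$ divides $Z_I$ in $\mathcal R_r$. So $\operatorname{ord}_\pi Z'_{I'}\le\operatorname{ord}_\pi Z_I$. Dividing by $N$ and letting $N\to\infty$ gives one inequality in (6). Symmetry gives the other.

### C. Sufficiency

We use the following case of Thouvenot's relative isomorphism theorem [18], [19]. For constant $Y$ it is Ornstein's theorem [3].

> Let $(U_t,Y_t)$ be an i.i.d. finite-alphabet process. For any finite distribution of entropy $H(U_0\mid Y_0)$, there is an almost surely invertible code $(U,Y)\mapsto(W,Y)$ such that $W$ is i.i.d. with that distribution and independent of $Y$.

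Apply this at terminal $i$, with $U=X_i$ and $Y=\bar X_i$. By (5), the resulting processes $W_i$ are independent of one another and of the reduced source. The private entropies agree, so we may use the same laws for $P$ and $Q$. It remains to encode the reduced sources into each other.

If $H(K)=H(K')=0$, then $\bar P\cong\bar Q$ and we are done. Otherwise, Ornstein's theorem gives an invertible code $\kappa\mapsto\kappa'$, which every terminal can evaluate.

We need one standard fact. Suppose that stationary functions of $\kappa$ place *tokens* and *slots* on $\mathbb Z$, with the same finite mean number per time. Then they can be matched bijectively by a stationary function of $\kappa$.

To prove this, enumerate the integers $d$. At stage $d$, match as many free tokens at each time $t$ as possible to free slots at $t+d$. At the end, a free token and a free slot cannot coexist. By ergodicity, one of the two kinds is almost surely exhausted. Every stage removes equal means, so both are.

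Write $(u,u')=\sum_ec_e(a^e,b^e)$ as in (ii). The law of $\kappa$ has no atoms, so there is a bounded, nonnegative integer function of $\kappa$ with mean $c_e$. Use its shifts to place *stations* of type $e$ along the time axis. Give each such station $a^e_k$ input slots labeled $k$, and $b^e_l$ output slots labeled $l$.

The input slots labeled $k$ have mean $u_k$, so they can be matched with the times at which $\kappa_t=k$. Likewise, match the output slots labeled $l$ with the times at which $\kappa'_t=l$. Each station applies its isomorphism (7) to the letters at its input times and writes the results at its output times.

Each terminal knows $\kappa$ and can carry out its own part of this operation. Given $\kappa$, the outputs are independent with laws $Q_{\kappa'_t}$, so they form the source of $\bar Q$. From its output, a terminal recovers $\kappa'$, hence $\kappa$ and the matchings, and hence its input. The sources are therefore equivalent. ∎

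## References

[1] H. Li and E. K. P. Chong, "A group theoretic model for information," arXiv preprint, Oct. 2007.

[2] C. E. Shannon, "The lattice theory of information," *Trans. IRE Prof. Group Inf. Theory*, vol. 1, 1953.

[3] D. Ornstein, "Bernoulli shifts with the same entropy are isomorphic," *Adv. Math.*, vol. 4, 1970.

[4] N. A. Friedman and D. Ornstein, "On isomorphism of weak Bernoulli transformations," *Adv. Math.*, vol. 5, 1970.

[5] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[6] J.-P. Thouvenot, "Remarques sur les systèmes dynamiques donnés avec plusieurs facteurs," *Israel J. Math.*, vol. 21, 1975.

[7] K. Marton, "The structure of isomorphisms of discrete memoryless correlated sources," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[8] K. Marton, "The problem of isomorphy for general discrete memoryless stationary correlated sources," *Z. Wahrsch. Verw. Gebiete*, vol. 63, pp. 51–58, 1983.

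[9] R. Matveev and J. W. Portegies, "Tropical limits of probability spaces, Part I," arXiv:1704.00297.

[10] B. Kitchens and K. Schmidt, "Isomorphism rigidity of irreducible algebraic $\mathbb Z^d$-actions," *Invent. Math.*, vol. 142, 2000.

[11] K. Bhushan, A. K. Misra, V. Narayanan, and M. Prabhakaran, "Secure non-interactive reducibility is decidable," in *Proc. TCC*, 2022.

[12] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[13] P. Caputo and D. Parisi, "Block factorization of the relative entropy via spatial mixing," *Comm. Math. Phys.*, vol. 388, 2021.

[14] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[15] L. Lovász, "Operations with structures," *Acta Math. Acad. Sci. Hungar.*, vol. 18, 1967.

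[16] G. A. Hedlund, "Endomorphisms and automorphisms of the shift dynamical system," *Math. Systems Theory*, vol. 3, 1969.

[17] W. Parry and S. Tuncel, *Classification Problems in Ergodic Theory*. Cambridge Univ. Press, 1982.

[18] J.-P. Thouvenot, "Quelques propriétés des systèmes dynamiques qui se décomposent en un produit de deux systèmes dont l'un est un schéma de Bernoulli," *Israel J. Math.*, vol. 21, 1975.

[19] J. C. Kieffer, "A simple development of the Thouvenot relative isomorphism theory," *Ann. Probab.*, vol. 12, 1984.
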